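\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}

\begin{document}

\title{\textbf{Marginal treatment effects from a stationary point of the propensity score}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pan, Wang, Zhang and Zhou (2024) identify the marginal treatment effect (MTE) without instruments from linear outcome equations, conditional mean independence and, when one continuous covariate is available, a stationary point of the propensity score. We determine what such a point can deliver in their model with a single covariate on a compact interval. For smooth propensity scores, an interior stationary point guarantees identification if the observed outcome has a bounded conditional moment of order $3/2$, and no lower order suffices. We then find the minimax rates, up to constants, over H\"older classes of unknown propensity scores with overlap, a nondegenerate range and an unknown interior stationary point. If the selection terms have smoothness $s>1$, the conditional outcome variance is bounded, and the propensity score has smoothness at least $4-1/s$, the rate for the slope and for local average treatment effects is $n^{-(3s-1)/(6s+1)}$. This is slower than nonparametric regression with the same $s$. The rate for the MTE is this rate raised to the power $1-1/s$. For $s=2$ the two rates are $n^{-5/13}$ and $n^{-5/26}$. With a smooth propensity score and only $3/2$ moments, the rate for the slope is $(\log n)^{-2/3}$.
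\end{abstract}

\section{Introduction}

The marginal treatment effect (MTE) of Heckman and Vytlacil (2005) describes how the gain from a treatment varies with the unobserved resistance to taking it. It is usually identified through an instrumental variable. Pan, Wang, Zhang and Zhou (2024), henceforth PWZZ, replace the instrument by restrictions on functional form. In their model the mean outcome in treatment group $d$ is $\beta_dx+g_d(\pi(x))$, where $\pi$ is the propensity score and $g_d$ is an unknown selection term. Their application and simulations have one continuous covariate. For that case their Assumption NL1 asks only that $\pi'(x_0)=0$ at some point $x_0$. The chain rule then suggests that $\beta_d$ is the derivative of the mean outcome at $x_0$.

This condition reaches further than the usual one, because it allows $\pi$ to be strictly increasing. The covariate is then a function of the propensity score, and nothing is left of it after partialling out. The estimation theory of PWZZ does not cover NL1. Their Theorem 2 assumes a root-$n$ estimator of $\beta_d$, a covariate density bounded below, and a bounded density for $\pi(X)$. The last two requirements cannot both hold at a stationary point. In this paper we ask how much can be learned from NL1, in the model with a single covariate on a compact interval.

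We have three findings. First, identification depends on the tails of the outcome. Among outcomes with a bounded conditional moment of order $q>1$, a one-to-one $\pi$ guarantees identification if and only if $\int|\pi'|^{1-q}=\infty$. For smooth propensity scores with an interior stationary point, the critical order is $3/2$. Below it, Theorem 1 of PWZZ fails as stated. At or above it, no smoothness of the MTE is needed.

Second, we obtain matching upper and lower bounds on the minimax risk when neither $\pi$ nor the location of its interior stationary point is known. The classes impose overlap and require the range of $\pi$ to contain a fixed interval. For the slope and the local average treatment effect (LATE), the bounds cover every H\"older exponent $\alpha>1$ for $\pi$, combined with either a moment bound of any order $q>1$ or any smoothness $s\ge1$ for $g_d$ with bounded variance. For the MTE they cover every $s>1$. There are no logarithmic gaps.

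Third, the usual ranking of the two parts of a semiparametric model is reversed. PWZZ treat the error in the slope as negligible next to the error in $g_d$. Under NL1 the slope has a slower minimax rate than the regression rate $n^{-s/(2s+1)}$ for every $s\ge1$, even if $\pi$ is a known cubic polynomial. With twice differentiable $g_d$, their rates for the slope, the LATE and the MTE are $n^{-1/2}$, $n^{-2/5}$ and $n^{-1/5}$. Over our classes with $\alpha\ge7/2$, the best uniform rates are $n^{-5/13}$, $n^{-5/13}$ and $n^{-5/26}$.

The closest work concerns selection models without an excluded variable. Ahn and Powell (1993) noted that nonlinear terms in the selection equation can act as excluded variables, and Escanciano, Jacho-Ch\'avez and Lewbel (2016) developed this idea for two or more continuous covariates. Pan and Zhang (2024) and Kim and Lee (2026) construct root-$n$ estimators, and the latter attain the efficiency bound. With a single covariate, both papers require $\pi$ to take some value twice. The estimation theory of Kim and Lee also requires a bounded density for $\pi(X)$. Honor\'e and Hu (2020) derive identified sets under a linear selection index and full independence. The idea that the observed outcome distribution limits the movement of the selection term, which we use in Theorem \ref{t1}, underlies their bounds and those of Lee (2009). Song (2026) finds the minimax slope rate in the parametric Gaussian model. To our knowledge, neither the moment threshold nor any rate of estimation under NL1 alone was known.

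Our results also belong to the literature on irregular identification (Chamberlain, 1986; Khan and Tamer, 2010). There the information typically comes from propensity scores near zero or one, whereas here it comes from an interior point under strict overlap. NL1 is a differential form of the local irrelevance conditions of Torgovitsky (2015) and D'Haultf\oe uille, Hoderlein and Sasaki (2024). Regression on an estimated covariate is studied by Mammen, Rothe and Schienle (2012) and Wu et al.\ (2026). Products of smoothness exponents, such as our $3s$, appear in the composite regression model of Juditsky, Lepski and Tsybakov (2009), where the target is the composite function itself.

Section \ref{s2} sets out the model, Section \ref{s3} treats identification, and Section \ref{s4} gives the estimators and the minimax rates. Section \ref{s5} concludes. The appendices contain (A) the proof of the identification theorem, (B) the lower bounds, (C) the upper bounds, and (D) auxiliary lemmas.

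\section{Model}\label{s2}

The covariate $X$ is supported on $[-1,1]$ and has a positive density $f$ there. The resistance $V$ is uniform on $(0,1)$ and independent of $X$. The propensity score $\pi:[-1,1]\to(0,1)$ is continuously differentiable. We observe $X$, the treatment $D=1\{\pi(X)\ge V\}$, and $Y=DY_1+(1-D)Y_0$. The potential outcomes are integrable and satisfy
\begin{equation}\label{model}
E[Y_d\mid X,V]=\beta_dX+\mu_d(V),\qquad d=0,1.
\end{equation}
Equation (\ref{model}) is equivalent to Assumptions L (linearity) and CMI (conditional mean independence) of PWZZ. A \emph{structure} is a function $\pi$ together with a law of $(X,V,Y_0,Y_1)$ having these properties.

The selection terms are $g_1(p)=p^{-1}\int_0^p\mu_1$ and $g_0(p)=(1-p)^{-1}\int_p^1\mu_0$, so that
\begin{equation}\label{reg}
m_d(x)\equiv E[Y\mid X=x,D=d]=\beta_dx+g_d(\pi(x)).
\end{equation}
Put $\delta=\beta_1-\beta_0$ and $\bar g(p)=pg_1(p)+(1-p)g_0(p)$. For fixed $0<v_1<v_2<1$, the causal parameters are
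\begin{equation}\label{targets}
\Delta^{\rm MTE}(x,v)=\delta x+\bar g'(v),\qquad
\Delta^{\rm LATE}(x)=\delta x+\frac{\bar g(v_2)-\bar g(v_1)}{v_2-v_1}.
\end{equation}

For $t>0$, the H\"older norm $\|F\|_{\Lambda^t}$ is the largest of the sup norms of $F,\dots,F^{(\lceil t\rceil-1)}$ and the H\"older constant of $F^{(\lceil t\rceil-1)}$ with exponent $t-\lceil t\rceil+1$. Thus $\Lambda^1$ consists of Lipschitz functions. We denote the smoothness of $\pi$ by $\alpha>1$ and set
\[
a=\min\{\alpha,3\}.
\]
Integrals and the norms $\|\cdot\|_q$ refer to Lebesgue measure.

\section{Identification}\label{s3}

Theorem 1 of PWZZ assumes that $m_d$ and $\pi$ are differentiable. Its proof also differentiates $g_d$ at $\pi(x_0)$. The following example shows that this step needs a further assumption.

\begin{example}\label{ex}
Let $\pi(x)=1/2+x^3/4$ and $\mu(v)=\frac{d}{dv}[v(4v-2)^{1/3}]$, using the real cube root. Let $W$ be uniform on $(0,1)$ and $Z$ standard normal, with $X,V,W,Z$ independent. Put $Y_0=Z$ and consider
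\[
Y_1=\mu(V)-X+Z\qquad\text{or}\qquad Y_1=\mu(\pi(X)W)-X+Z.
\]
The first structure has $\beta_1=-1$ and MTE equal to $\mu(v)-x$. Because $E[\mu(\pi(x)W)]=x$, the second has $\beta_1=0$ and MTE equal to zero. Given $X=x$ and $D=1$, the variable $V$ has the law of $\pi(x)W$, so the two structures generate the same observed law. Both satisfy (\ref{model}) and NL1, with $m_0=m_1=0$. Both have bounded conditional moments of every order below $3/2$.
\end{example}

One repair is to assume that $g_d$ is differentiable, which restricts an unobserved object. A condition on the observed outcome is enough. For $1<q<\infty$, we impose the following.

\medskip
\textbf{Assumption M} (Moments). \textit{$E[|Y|^q\mid X]$ is almost surely bounded.}
\medskip

Call $\pi$ \emph{$q$-identifying} if any two structures that have propensity score $\pi$, generate the same law of $(Y,D,X)$, and satisfy Assumption M have the same $(\beta_0,\beta_1)$. By (\ref{reg}) and (\ref{targets}), they then have the same MTE at almost every $v$ in the range of $\pi$.

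\begin{theorem}\label{t1}
Let $1<q<\infty$.

(i) A propensity score $\pi$ is $q$-identifying if and only if it is not one-to-one or
\[
\int_{-1}^1|\pi'(x)|^{1-q}\,dx=\infty .
\]

(ii) All propensity scores in $\Lambda^\alpha$ with a stationary point in $(-1,1)$ are $q$-identifying if and only if $q\ge a/(a-1)$. For $\alpha\ge3$ this condition is $q\ge3/2$.
\end{theorem}

The proof is in Appendix \ref{A}. Identification when $\pi$ is not one-to-one is already in Theorem C.1 of PWZZ. When $\pi$ is one-to-one, a change in the slope must be offset by adding a multiple of $\pi^{-1}$ to $g_d$. This puts the derivative of $\pi^{-1}$ into $\mu_d$, and $\mu_d(V)$ cannot have heavier tails than the outcome. Part (i) also shows that NL1 is necessary and sufficient when $q\ge2$ and $\pi'$ is Lipschitz.

The cap at three in the definition of $a$ has a geometric source. If $\pi''(x_0)\ne0$, then $\pi$ turns around at $x_0$ and takes values twice. The least favorable smooth case is therefore a cubic inflection.

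\section{Estimation}\label{s4}

We observe $n$ independent copies of $(Y,D,X)$. For $\alpha>1$, $s>0$ and a constant $L$, let $\mathcal P$ be the class of structures satisfying two assumptions.

\medskip
\textbf{Assumption P} (Propensity score). \textit{We have $1/L\le f\le L$, $1/L\le\pi\le1-1/L$ and $\|\pi\|_{\Lambda^\alpha}\le L$. The range of $\pi$ contains $[v_1,v_2]$, and $\pi'(x_0)=0$ for some $x_0\in[-1/2,1/2]$.}

\medskip
\textbf{Assumption O} (Outcome). \textit{We have $|\beta_0|,|\beta_1|\le L$. If $s<1$, then $E[|Y|^q\mid X]\le L$ with $q=1/(1-s)$. If $s\ge1$, then $E[Y^2\mid X]\le L$, and $g_0$ and $g_1$ have $\Lambda^s$ norm at most $L$ on $[1/L,1-1/L]$.}
\medskip

The index $s$ places moments and smoothness on one scale, since a moment of order $q$ makes $g_d$ H\"older continuous with exponent $1-1/q$. Thus $s=1/2$ assumes only a bounded second moment. The range condition makes the LATE identifiable once the slopes are identified. None of $f$, $\pi$ and $x_0$ is known.

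The estimators use a split of the sample into three equal parts and two bandwidths $h$ and $\ell$, whose values are given in Appendix \ref{C}. From the first part we compute $\hat\pi$. We divide $[-1,1]$ into cells of length $\ell$ and, within each cell, regress $D$ on a polynomial in $X$ of degree $\lceil\alpha\rceil-1$. From the second part we compute $\hat m_d(x)$, the outcome of the observation with $D=d$ whose covariate is nearest to $x$. We use $\hat m_d$ only inside integrals, as in Gasser and M\"uller (1979).

Suppose first that $1/a<s<1$. Divide $[-1/2,1/2]$ into closed blocks $B_j$ of length $h$. Let $\hat x_j$ minimize $|\hat\pi'|$ over a grid of mesh $h^2$ in $B_j$, and put
\[
\hat A_j=h^{a-1}+|\hat\pi'(\hat x_j)|,\qquad
K_j(x)=h^{-2}\operatorname{sgn}(x-\hat x_j)\,1\{|x-\hat x_j|\le h\}.
\]
The estimator is a weighted average of symmetric difference quotients:
\begin{equation}\label{est1}
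\hat\beta_d=\int K\hat m_d,\qquad K=\frac{\sum_j\hat A_j^{1-q}K_j}{\sum_j\hat A_j^{1-q}} .
\end{equation}
The weights estimate the integrand in Theorem \ref{t1}. Averaging avoids the logarithmic cost of searching for the stationary point. For $s=1$ we put all the weight on a block with the smallest $\hat A_j$. For $s=1/a$ we add a preliminary check described in Appendix \ref{C}.

Suppose next that $s>1$, and let $k=\lceil s\rceil$. Fix a finite $1/n$-net, in the sup norm, of the propensity scores allowed by Assumption P. Repeat the first step on the third part of the sample, and let $\check\pi$ be the nearest element of the net. Let $x_0\in[-1/2,1/2]$ be a stationary point of $\check\pi$. Lemma \ref{geom}, with $\epsilon=1/4$, supplies points $x_1\le x_0\le x_2$ with $\check\pi(x_1)=\check\pi(x_2)$. Put $H=x_2-x_1$. Let $\mathcal K_0$ and $\mathcal K_1$ be bounded kernels on $[-1,1]$ with $\int\mathcal K_iF=F^{(i)}(0)$ for all polynomials $F$ of degree at most $3k$. Define
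\[
\begin{array}{lll}
\phi_0(x)=\dfrac1{h^2}\mathcal K_1\Big(\dfrac{x-x_0}h\Big), & \hat p=\check\pi(x_0), & \text{if }H\le2h,\\[3mm]
\phi_0(x)=\dfrac1{Hw}\Big[\mathcal K_0\Big(\dfrac{x-x_2}w\Big)-\mathcal K_0\Big(\dfrac{x-x_1}w\Big)\Big], & \hat p=\check\pi(x_1), & \text{if }H>2h,
\end{array}
\]
where $w=h^a/H^{a-1}$. The first kernel differentiates at the stationary point, and the second matches two points with equal scores.

Put $\rho=h^{\alpha-1}$ and let $\lambda$ be a large constant. Choose a sign $\sigma$ such that $\hat p+\sigma k\lambda\rho$ lies in the range of $\check\pi$. For $j=1,\dots,k$, let $\phi_j$ be the uniform density on a subinterval of $[-1,1]$ of length $\rho$ containing a point where $\check\pi=\hat p+\sigma j\lambda\rho$. Then $\hat\beta_d$ is the value of $b$ that solves the linear system
\begin{equation}\label{est2}
\int\phi_j(x)\big[\hat m_d(x)-bx-u(\hat\pi(x))\big]dx=0,\qquad j=0,\dots,k,
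\end{equation}
in the number $b$ and the polynomial $u$ of degree less than $k$. In both cases, $g_d$ is then estimated locally and substituted into (\ref{targets}).

To state the result, define
\[
r_n=\begin{cases}
1,& s<1/a,\\
(\log n)^{-(a-1)/a},& s=1/a,\\
n^{-\frac{3s-1}{6s+1}}+t_n,& s>1/a,
\end{cases}
\qquad
t_n=\begin{cases}
n^{-\frac{\alpha-1}{2\alpha+1}\cdot\frac{as-1}{a-1}},& 1/a<s<1,\\
(\log n/n)^{\frac{\alpha-1}{2\alpha+1}},& s=1,\\
n^{-\frac{(\alpha-1)s}{2(\alpha-1)s+3}},& s>1.
\end{cases}
\]

\begin{theorem}\label{t2}
Fix $\alpha>1$, $s>0$, $0<v_1<v_2<1$ and $v\in[v_1,v_2]$. For every sufficiently large $L$, the following hold as $n\to\infty$, with infima over all estimators.

(i) For the slope and the LATE,
\[
\inf_{\hat\delta}\sup_{\mathcal P}E|\hat\delta-\delta|\asymp r_n,\qquad
\inf_{\hat\Delta}\sup_{\mathcal P}E\sup_{|x|\le1}|\hat\Delta(x)-\Delta^{\rm LATE}(x)|\asymp r_n .
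\]

(ii) If $s>1$, then for each $x\in[-1,1]$,
\[
\inf_{\hat\Delta}\sup_{\mathcal P}E|\hat\Delta-\Delta^{\rm MTE}(x,v)|\asymp r_n^{1-1/s}.
\]

(iii) For $s\ge1$, the lower bounds persist if $(Y_0-\beta_0X,Y_1-\beta_1X,V)$ is independent of $X$. For $s>1$, they persist if the estimator is also told $\pi$. For $s>1/3$, the risks in (i) are at least of order $n^{-(3s-1)/(6s+1)}$ in the submodel with the single propensity score $\pi(x)=(v_1+v_2)/2+(v_2-v_1)x^3/2$.
\end{theorem}

Table \ref{tab} lists some cases. The exponent $(3s-1)/(6s+1)$ comes from a cubic inflection. Over a window of width $h$ the score moves by $h^3$, so $g_d$ can conceal a change in slope of order $h^{3s-1}$ everywhere outside the window. Inside the window the slope is measured with error $(nh^3)^{-1/2}$. Equating the two gives the rate. Since $(3s-1)(2s+1)=s(6s+1)-1$, it is always slower than the regression rate $n^{-s/(2s+1)}$ of Stone (1980).

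\begin{table}[htb]
\caption{Minimax rates for the slope and the LATE}\label{tab}
\medskip\centering
\begin{tabular}{lccc}
\hline\hline
Outcome assumption & $s$ & $\alpha=3$ & $\alpha=4$\\ \hline
Moment of order $q\in(1,3/2)$ & $<1/3$ & $1$ & $1$\\
Moment of order $3/2$ & $1/3$ & $(\log n)^{-2/3}$ & $(\log n)^{-2/3}$\\
Second moment & $1/2$ & $n^{-1/14}$ & $n^{-1/12}$\\
Second moment, Lipschitz $g_d$ & $1$ & $(\log n/n)^{2/7}$ & $n^{-2/7}$\\
Second moment, Lipschitz $g_d'$ & $2$ & $n^{-4/11}$ & $n^{-5/13}$\\
\hline\hline
\end{tabular}
\end{table}

The term $t_n$ has two sources. For $s<1$, the treatment data may fail to show which of two nearly stationary points is the true one. For $s\ge1$, the stationary point may be a narrow dip of $\pi'$ within a long stretch of small slope. When $s>1$ this second obstacle stops mattering at $\alpha=4-1/s$, and further smoothness of $\pi$ brings no gain.

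These are worst-case rates. A propensity score with a pronounced turning point may permit faster estimation, and the lower bound in (ii) uses scores that are nearly flat at the level $v$. The lower bounds extend to models with discrete covariates that satisfy Assumption S of PWZZ, since one can append covariates that are independent of everything else. Discrete covariates that shift the score can, however, supply additional identifying variation (Kim and Lee, 2026, Proposition 2.3).

\section{Conclusion}\label{s5}

With one bounded covariate, an interior stationary point of a smooth propensity score identifies the MTE on the range of the score, provided the outcome has a bounded conditional moment of order $3/2$. It does not guarantee root-$n$ estimation of the slope under any finite amount of smoothness. Inference that ignores the error in the slope therefore needs a stronger condition than NL1. Our estimators attain the optimal rates with knowledge of $\alpha$, $s$ and $L$. We have not addressed adaptation to these quantities.

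\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Ahn, H. and J. L. Powell (1993). Semiparametric estimation of censored selection models with a nonparametric selection mechanism. \emph{Journal of Econometrics} 58, 3--29.

Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. \emph{Journal of Econometrics} 32, 189--218.

D'Haultf\oe uille, X., S. Hoderlein and Y. Sasaki (2024). Testing and relaxing the exclusion restriction in the control function approach. \emph{Journal of Econometrics} 240.

Escanciano, J. C., D. Jacho-Ch\'avez and A. Lewbel (2016). Identification and estimation of semiparametric two-step models. \emph{Quantitative Economics} 7, 561--589.

Gasser, T. and H.-G. M\"uller (1979). Kernel estimation of regression functions. In \emph{Smoothing Techniques for Curve Estimation}, 23--68. Springer.

Heckman, J. J. and E. Vytlacil (2005). Structural equations, treatment effects, and econometric policy evaluation. \emph{Econometrica} 73, 669--738.

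Honor\'e, B. E. and L. Hu (2020). Selection without exclusion. \emph{Econometrica} 88, 1007--1029.

Juditsky, A. B., O. V. Lepski and A. B. Tsybakov (2009). Nonparametric estimation of composite functions. \emph{Annals of Statistics} 37, 1360--1404.

Khan, S. and E. Tamer (2010). Irregular identification, support conditions, and inverse weight estimation. \emph{Econometrica} 78, 2021--2042.

Kim, D. and Y. J. Lee (2026). Point-identifying semiparametric sample selection models with no excluded variable. arXiv:2502.05353, version of July 2026.

Lee, D. S. (2009). Training, wages, and sample selection: Estimating sharp bounds on treatment effects. \emph{Review of Economic Studies} 76, 1071--1102.

Mammen, E., C. Rothe and M. Schienle (2012). Nonparametric regression with nonparametrically generated covariates. \emph{Annals of Statistics} 40, 1132--1170.

Newey, W. K. (1994). The asymptotic variance of semiparametric estimators. \emph{Econometrica} 62, 1349--1382.

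Pan, Z., Z. Wang, J. Zhang and Y. Zhou (2024). Marginal treatment effects in the absence of instrumental variables. arXiv:2401.17595.

Pan, Z. and Y. Zhang (2024). Locally robust semiparametric estimation of sample selection models without exclusion restrictions. arXiv:2412.01208.

Song, Z. (2026). Minimax slope estimation and support recovery under weak Gaussian selection. arXiv:2610.24749.

Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. \emph{Annals of Statistics} 8, 1348--1360.

Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. \emph{Econometrica} 83, 1185--1197.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

von Bahr, B. and C.-G. Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Annals of Mathematical Statistics} 36, 299--303.

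Wu, J., M. Bonvini, E. H. Kennedy, J. E. Brand and Y. Xie (2026). On regression with estimated covariates and conditional effects given the propensity score. arXiv:2607.27685.
\par}

\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem \ref{t1}}\label{A}

We first show how the moment bound restricts $g_d$. Let $\mathcal R$ be the range of $\pi$, and suppose $E[|Y|^q\mid X]\le L$. By Jensen's inequality, $\int_0^{\pi(x)}|\beta_1x+\mu_1(v)|^qdv\le L$ for almost every $x$. Letting $\pi(x)$ approach its maximum shows that $\mu_1$ has norm at most $L^{1/q}+|\beta_1|$ in $L^q(0,\max\mathcal R)$. The function $g_1$ is absolutely continuous on $\mathcal R$, with $g_1'(p)=(\mu_1(p)-g_1(p))/p$. The case $d=0$ is symmetric. Together with H\"older's inequality this gives, for $p<p'$ in $\mathcal R$,
\begin{equation}\label{sob}
\sup_{\mathcal R}|g_d|+\|g_d'\|_{L^q(\mathcal R)}\le C,\qquad
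|g_d(p')-g_d(p)|\le(p'-p)^{1-1/q}\|g_d'\|_{L^q[p,p']}.
\end{equation}
Here $C$ depends only on $L$, $q$, a bound on $|\beta_d|$, and the distance from $\mathcal R$ to $\{0,1\}$.

Next suppose that $\pi$ is one-to-one. After reflecting $x$ if necessary, it is increasing. Put $Q=\pi^{-1}$ and $I=\int(\pi')^{1-q}$. We claim that $I<\infty$ if and only if $Q$ is absolutely continuous with $Q'\in L^q$. For Borel $F\ge0$,
\[
\int_{\pi(-1)}^{\pi(x)}F=\int_{-1}^xF(\pi)\pi'.
\]
If $I<\infty$, then $\pi'>0$ almost everywhere. Taking $F=1/(\pi'\circ Q)$ shows that $Q$ is an integral of $F$, and $\int F^q=I$. Conversely, if $Q$ is absolutely continuous, taking $F=Q'$ shows that $Q'(\pi)\pi'=1$ almost everywhere. Hence $I=\int Q'(\pi)^q\pi'=\int(Q')^q$. This proves the claim.

Consider two structures with the same observed law. Let $b$ and $G$ be the differences between their values of $\beta_d$ and $g_d$. By (\ref{reg}) and continuity, $bx+G(\pi(x))=0$ for all $x$. If $b\neq0$, then $\pi$ is one-to-one and $Q=-G/b$. By (\ref{sob}) and the claim, $I<\infty$. This proves sufficiency in (i).

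For necessity, suppose that $\pi$ is one-to-one and $I<\infty$. Extend $Q$ to $[0,1]$ by constants. Lemma \ref{real}(b), applied to $(\pi,0,0)$ and $(\pi,1,-Q)$, gives two structures with different slopes and the same observed law, both satisfying Assumption M.

For (ii), let $\pi\in\Lambda^\alpha$ be one-to-one with an interior stationary point $x_0$. Then $H=0$ in Lemma \ref{geom}, so $|\pi'(x)|\le C|x-x_0|^{a-1}$. Thus $I=\infty$ whenever $(a-1)(q-1)\ge1$, that is, $q\ge a/(a-1)$. For smaller $q$, the score $\pi(x)=1/2+\operatorname{sgn}(x)|x|^a/4$ belongs to $\Lambda^\alpha$ and has $I<\infty$. \qed

\section{Proof of the lower bounds in Theorem \ref{t2}}\label{B}

From now on, $n$ is large, and $c$ and $C$ are positive constants that do not depend on $n$ or on the structure. In this appendix they do not depend on $L$ either.

We specify triples $(\pi,b,G)$, standing for $(\pi,\beta_1,g_1)$, and write $m(x)=bx+G(\pi(x))$. Lemma \ref{real} turns them into structures. We use its part (a) when $s\ge1$, which gives the independence claimed in (iii), and its part (b) when $s<1$. By that lemma, two structures whose triples satisfy
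\begin{equation}\label{close}
\int(\pi_+-\pi_-)^2+\int(m_+-m_-)^2\le C/n
\end{equation}
have $n$-sample laws at bounded Kullback--Leibler divergence. Every estimator then has maximal risk at least $c$ times the distance between the two values of the target (Tsybakov, 2009, Theorem 2.2). An estimator $\hat\Delta$ of the LATE yields the estimator $(\hat\Delta(1)-\hat\Delta(-1))/2$ of $\delta$, so in (i) it suffices to treat $\delta=b$.

Each $G$ is defined on the range of $\pi$ and extended to $[0,1]$ by its Taylor polynomials of degree $\lceil s\rceil-1$ at the endpoints. This increases its norms by at most a constant factor. We use the following consequence of the mean value theorem. For $t\ge1$ and $0<\eta\le1$, on any interval,
\begin{equation}\label{scale}
|F|\le A\ \text{ and }\ |F^{(j)}|\le A\eta^{t-j}\ \ (1\le j\le\lceil t\rceil)\quad\Longrightarrow\quad\|F\|_{\Lambda^t}\le2A .
\end{equation}
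Fix a smooth even function $\psi$, supported in $(-1,1)$, equal to one on $[-1/2,1/2]$ and nonincreasing on $[0,1]$. Put $\vartheta(t)=t\psi(t)$, so that $\vartheta'\le1=\vartheta'(0)$.

\subsection{A cubic inflection ($s>1/3$)}

Let $h=n^{-1/(6s+1)}$ and $b=\kappa h^{3s-1}$, with $\kappa$ a small constant. Let $\pi_*$ be the increasing affine map of $[-1,1]$ onto $[v_1,v_2]$, with inverse $Q$. Define
\[
\pi(x)=\pi_*(x^3),\qquad \Gamma(t)=t^{1/3}\big(1-\psi(t/h^3)\big),\qquad G=-b\,\Gamma\circ Q .
\]
We compare $(\pi,0,0)$ with $(\pi,b,G)$. The second triple has $m(x)=bx\psi(x^3/h^3)$, so $\int m^2\le Cb^2h^3\le C/n$ and (\ref{close}) holds.

We have $|\Gamma^{(j)}(t)|\le C_j(h^3+|t|)^{1/3-j}$. If $s<1$, then $q>3/2$, and so $\|G'\|_q\le Cbh^{3/q-2}=C\kappa$. If $s\ge1$, then $|G^{(j)}|\le C\kappa(h^3)^{s-j}$, and (\ref{scale}) gives $\|G\|_{\Lambda^s}\le C\kappa\le1$. Both structures therefore lie in $\mathcal P$ for large $L$. The risk for $\delta$ is at least $cb\asymp n^{-(3s-1)/(6s+1)}$.

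For the MTE, let $s>1$ and take instead the function $\pi_*$ of Lemma \ref{flat} with $\rho=h^{3-1/s}$. Then $b=\kappa\rho^s$, and $m$ is unchanged. On $\pi_*([-1/8,1/8])$ the preceding bounds on $G^{(j)}$ still hold. On the two remaining intervals the derivatives of $\Gamma$ are bounded, so $|G^{(j)}|\le Cb\rho^{-j}=C\kappa\rho^{s-j}$. Applying (\ref{scale}) on each of the three intervals gives $\|G\|_{\Lambda^s}\le C\kappa$. The two MTEs differ by $bx+G(v)+vG'(v)$. The first two terms are $O(b)$, while $|G'(v)|=b\Gamma'(1/2)/\pi_*'(1/2)\asymp b/\rho$. The risk is therefore at least $cb^{1-1/s}$.

\subsection{A narrow dip ($s\ge1$)}

Let $h=n^{-1/(2(\alpha-1)s+3)}$ if $s>1$, and $h=(c_0\log n/n)^{1/(2\alpha+1)}$ if $s=1$. Put $\rho=h^{\alpha-1}$ and $b=\kappa\rho^s\asymp t_n$. Take $\pi_*$ and $Q$ from Lemma \ref{flat}, and let $G=-bQ$. By (\ref{scale}), $\|G\|_{\Lambda^s}\le C\kappa\le1$. For $[z-h,z+h]\subset[3/8,1/2]$ define
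\[
\pi_z(x)=\pi_*\big(x-h\vartheta((x-z)/h)\big).
\]
The inner map is nondecreasing, equals the identity outside $[z-h,z+h]$, and has derivative zero at $z$. The $j$th derivative of $\pi_z-\pi_*$ is $O(\rho h^{1-j})=O(h^{\alpha-j})$ for $j\ge0$. Hence $\pi_z$ satisfies Assumption P. The triple $(\pi_z,b,G)$ has $m(x)=bh\vartheta((x-z)/h)$.

If $s>1$, fix $z$ and compare this triple with $(\pi_z,0,0)$. Since $b^2h^3\le1/n$, condition (\ref{close}) holds. The slopes differ by $b$, and the MTEs differ by order $b/\rho$ as before. This gives the lower bounds $ct_n$ and $ct_n^{1-1/s}$. Here and in the preceding subsection the two structures share the same propensity score, so revealing it does not help.

If $s=1$, choose $J\asymp1/h$ centers $z$ with disjoint windows. Let $P_*$ be the observed law for $(\pi_*,0,0)$. Consider either the family $\{(\pi_z,0,0)\}$ or the family $\{(\pi_z,b,G)\}$, and let $\mathcal L_z$ be the likelihood ratio to $P_*$ for one observation. The logarithm of the logistic density is Lipschitz, and $|\pi_z-\pi_*|+|m|\le Ch^\alpha$. Therefore
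\[
|\mathcal L_z-1|\le Ch^\alpha\,1\{|X-z|\le h\}.
\]
It follows that $E_*\mathcal L_z\mathcal L_{z'}=1$ for $z\ne z'$ and $E_*\mathcal L_z^2\le1+Ch^{2\alpha+1}$. The chi-square divergence from $P_*^n$ of the uniform mixture of the $n$-sample laws is at most $J^{-1}\exp(Cnh^{2\alpha+1})$. This tends to zero for small $c_0$. The mixtures from the two families are thus at total variation distance $o(1)$. Their slopes are $0$ and $b$, so the risk is at least $ct_n$.

\subsection{Two candidate stationary points ($s<1$)}

Let $\ell=n^{-1/(2\alpha+1)}$, and define $h$ by $h^{a-1}=\ell^{\alpha-1}$. Let $\pi_*(-1)=v_1$ and
\[
\pi_*'(x)=\kappa\big[h^2+(x^2-1/16)^2\big]^{(a-1)/2},
\]
where now $\kappa\asymp1$ is chosen so that $\pi_*(1)=v_2$. The norm $\|\pi_*\|_{\Lambda^\alpha}$ is bounded uniformly in $h$. Indeed, for $a=3$ the function is a polynomial, and for $a<3$ the map $y\mapsto|y|^{a-1}$ is in $\Lambda^{a-1}$ on bounded subsets of $\mathbb R^2$. Define
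\[
\pi_\pm(x)=\pi_*(x)-\kappa\ell^\alpha\vartheta\big((x\mp1/4)/\ell\big).
\]
Each $\pi_\pm$ is nondecreasing, is stationary at $\pm1/4$, and satisfies Assumption P. With $Q=\pi_*^{-1}$, the map $Q\circ\pi_\pm$ sends the window $[\pm1/4-\ell,\pm1/4+\ell]$ onto itself and is the identity elsewhere.

Let $M$ be smooth, with $M(x)=0$ for $x\le-1/8$ and $M(x)=x$ for $x\ge1/8$. Compare the triples
\[
(\pi_-,\,0,\,bM\circ Q)\qquad\text{and}\qquad(\pi_+,\,b,\,bM\circ Q-bQ).
\]
Both have $m=bM$. Also $\int(\pi_+-\pi_-)^2\le C\ell^{2\alpha+1}=C/n$, so (\ref{close}) holds. Both selection terms satisfy $\|G'\|_q^q\le Cb^qI$, where
\[
I=\int(\pi_*')^{1-q}\asymp\int_0^1(h+t)^{-1-q(as-1)}dt ,
\]
because $(a-1)(q-1)=1+q(as-1)$. We may therefore take $b=I^{-1/q}$. This is of order $1$ if $as<1$, of order $(\log n)^{-1/q}=(\log n)^{-(a-1)/a}$ if $as=1$, and of order $h^{as-1}=t_n$ if $as>1$. All the lower bounds, including those in (iii), are proved. \qed

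\section{Proof of the upper bounds in Theorem \ref{t2}}\label{C}

The targets are bounded over $\mathcal P$, which settles the case $s<1/a$. In the other cases we truncate each estimator to the known bounds of its target, and set it to zero if a step is undefined. Events of probability $O(1/n)$ can then be ignored. All statements and expectations below are restricted to the event $\mathcal E$ of Lemma \ref{first} for each first step used. Bandwidths are rounded to have integer reciprocals, which affects only constants.

Fix $d$ and omit it. By (\ref{targets}), it suffices to estimate $\beta$ and $g(v)$ at rate $r_n$ for each $v\in[v_1,v_2]$, and $g'(v)$ at rate $r_n^{1-1/s}$ when $s>1$. Put $\theta=\min\{s,1/2\}$.

\subsection{The case $1/a\le s\le1$}

Take $\ell=n^{-1/(2\alpha+1)}$ if $s<1$, and $\ell=(\log n/n)^{1/(2\alpha+1)}$ if $s=1$. Write $\tau=h^{a-1}$. Since $\int K_j(x)x\,dx=1$, the estimator (\ref{est1}) satisfies
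\[
\hat\beta-\beta=\int K(\hat m-m)+\int Kg(\pi).
\]
The kernel $K$ is a convex combination of the $K_j$ and is independent of $\hat m$. Lemma \ref{nn} gives
\begin{equation}\label{noise}
E\Big|\int K(\hat m-m)\Big|\le Ch^{-1}(nh)^{-\theta}.
\end{equation}
For the second term we use Taylor's theorem, in which any quadratic term cancels:
\begin{equation}\label{sym}
|\pi(x+t)-\pi(x-t)|\le Ch\,(|\pi'(x)|+\tau),\qquad |x|\le1/2,\ 0\le t\le h .
\end{equation}
Let $A_j$ be $\tau$ plus the minimum of $|\pi'|$ over the grid in $B_j$. If $B_j$ contains a stationary point, then $A_j\le C\tau$. This is because the mesh is $h^2$ and $\pi'$ is H\"older with exponent $\min\{a-1,1\}\ge(a-1)/2$.

\medskip
\emph{Step 1: a bias bound for $s<1$.} Put $\xi_j=1+\tau^{-1}\sup_{B_j}|\hat\pi'-\pi'|$. Then
\[
A_j/\xi_j\le\hat A_j\le A_j\xi_j,\qquad \tau+|\pi'(\hat x_j)|\le\hat A_j\xi_j .
\]
Let $B_j^+$ be the closed $h$-neighborhood of $B_j$, and let $\omega_j$ be the $L^q$ norm of $g'$ on $\pi(B_j^+)$. By (\ref{sob}) and (\ref{sym}),
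\[
\Big|\int K_jg(\pi)\Big|\le Ch^{s-1}(\hat A_j\xi_j)^s\omega_j .
\]
Define
\[
S=\sum_jA_j^{1-q},\qquad \Xi=S^{-1}\sum_jA_j^{1-q}\xi_j^q\ge1,\qquad N=\max_p\#\{j:p\in\pi(B_j^+)\}.
\]
Then $\sum_j\omega_j^q\le CN$ and $\sum_j\hat A_j^{1-q}\xi_j\le S\Xi$. By Jensen's inequality, $\sum_j\hat A_j^{1-q}\ge\sum_jA_j^{1-q}\xi_j^{-q}\ge S/\Xi$. Since $1-q+s=(1-q)s$, H\"older's inequality with exponents $1/s$ and $q$ yields
\begin{equation}\label{bias}
\Big|\int Kg(\pi)\Big|\le Ch^{s-1}\frac{\sum_j(\hat A_j^{1-q}\xi_j)^s\omega_j}{\sum_j\hat A_j^{1-q}}
\le Ch^{s-1}\,\Xi^2\,(N/S)^{1/q}.
\end{equation}

\emph{Step 2: the slope for $1/a<s<1$.} Take
\[
h=\max\{n^{-1/(2as+1)},\ \ell^{(\alpha-1)/(a-1)}\}.
\]
Then $h\le\ell$ and $\tau\ge\ell^{\alpha-1}$. Also $h^{as-1}\le r_n$: this is immediate if $a=3$, and otherwise $h=\ell$ and $h^{as-1}=t_n$. Each block meets a bounded number of cells, so Lemma \ref{first}(ii) gives $E\xi_j^{2q}\le C$. By convexity, $E\Xi^2\le C$.

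We next show that a large $N$ forces many stationary points. Take a level $p$ attaining $N$. Among the corresponding indices, discard those of the first and last blocks and keep every fourth of the rest. This gives at least $(N-2)/4$ points of $[-1/2,1/2]$, at least $h$ apart, at which $\pi=p$. By Rolle's theorem there is a stationary point strictly between each two consecutive ones. A block contains at most two of these stationary points. Together with Assumption P, this shows that at least $\max\{1,(N-6)/8\}\ge N/14$ blocks contain a stationary point. Hence $S\ge cN\tau^{1-q}$, and the expectation of (\ref{bias}) is at most $Ch^{s-1}\tau^s=Ch^{as-1}$.

It remains to check that $(nh)^{-\theta}\le h^{as}$ in (\ref{noise}). For $s\ge1/2$ this says $nh^{2as+1}\ge1$, which holds by definition. For $s<1/2$ it says $nh^{a+1}\ge1$. That follows from $(a+1)(\alpha-1)\le(a-1)(2\alpha+1)$, which is true both for $a=\alpha$ and for $a=3$. Thus $E|\hat\beta-\beta|\le Cr_n$.

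\medskip
\emph{Step 3: the slope for $s=1/a$.} Take $h=n^{-1/(20\alpha)}$ and $\zeta=n^{-1/3}$. By Lemma \ref{first}(i), $\|\hat\pi-\pi\|_\infty\le\zeta$ and $\xi_j\le2$ for all $j$. Check whether there are points $x,x'$ with $|x-x'|\ge h$ and $|\hat\pi(x)-\hat\pi(x')|\le2\zeta$.

If there are, take subintervals of $[-1,1]$ of length $\zeta$ containing them. Replace $K$ by the difference of their indicators, scaled so that $\int K(x)x\,dx=1$. By (\ref{sob}) and Lemma \ref{nn}, the expected error is at most $Ch^{-1}(\zeta^s+(n\zeta)^{-\theta})$. This is polynomially small, since $s\ge\theta\ge1/3$.

If there are not, use (\ref{est1}). Any two points with the same true score are then less than $h$ apart. Hence $N\le C$, and Lemma \ref{geom} gives $|\pi'(x)|\le C(h+|x-x_0|)^{a-1}$. As $(a-1)(q-1)=1$,
\[
S\ge c\sum_{1\le i\le1/(2h)}(ih)^{-1}\ge ch^{-1}\log n .
\]
Since $s-1=-1/q$, the bound (\ref{bias}) is at most $C(\log n)^{-1/q}=Cr_n$. The bound (\ref{noise}) is polynomially small.

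\medskip
\emph{Step 4: the slope for $s=1$.} Take $h=n^{-1/(2a+1)}$, so that $(nh^3)^{-1/2}=\tau\le r_n$. Lemma \ref{first}(i) gives $\|\hat\pi'-\pi'\|_\infty\le Ct_n$. The selected point therefore has $|\pi'(\hat x_j)|\le C(\tau+t_n)$. Since $g$ is Lipschitz, (\ref{noise}) and (\ref{sym}) give $E|\hat\beta-\beta|\le Cr_n$.

\medskip
\emph{Step 5: the level $g(v)$.} Put $\eta=r_n^{1/s}$. Since $(as-1)/(a-1)\le s$, we have $\eta\ge n^{-(\alpha-1)/(2\alpha+1)}$. In particular $\eta\ge n^{-1/2}$ and $\|\hat\pi-\pi\|_\infty\le\eta$. Choose a subinterval of $[-1,1]$ of length $\eta$ containing a point where $|\hat\pi-v|\le\eta$. Let $\hat g(v)$ be the average of $\hat m(x)-\hat\beta x$ over it. Then
\[
E|\hat g(v)-g(v)|\le E|\hat\beta-\beta|+C\eta^s+C(n\eta)^{-\theta}.
\]
For $s\le1/2$ the last term is at most $C\eta^s$, because $\eta\ge n^{-1/2}$. For $s>1/2$ the same holds because $r_n\ge n^{-s/(2s+1)}$. The total is $O(r_n)$.

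\subsection{The case $s>1$}

If $\alpha>4-1/s$, we construct the estimator with $4-1/s$ in place of $\alpha$ and with the bound on the H\"older norm of $\pi$ doubled. This changes neither $a$ nor the order of $r_n$. We may thus assume $\alpha\le4-1/s$. Put
\[
\gamma=1+(\alpha-1)s,\quad h=n^{-1/(2\gamma+1)},\quad \ell=h^{\gamma/\alpha},\quad r=\rho^s=h^{\gamma-1}=(nh^3)^{-1/2}\asymp r_n .
\]
Note that $\alpha<\gamma\le as$ and $\alpha-1\le a$. The first step is undersmoothed, as is usual for plug-in estimation (Newey, 1994).

Let $\zeta=\ell^\alpha+(\log n/(n\ell))^{1/2}$. We have $(n\ell)^{-1}=h^{2\gamma+1-\gamma/\alpha}$. This exponent exceeds $\gamma$, and it exceeds $2\alpha$ by $(\gamma-\alpha)(2-1/\alpha)>0$. Therefore $\zeta=o(h^\alpha)$ and $\zeta^2=o(hr)$. By Lemma \ref{first}(i), both $\hat\pi$ and $\check\pi$ are within $C\zeta\le h^\alpha$ of $\pi$.

\medskip
\emph{Step 1: properties of $\phi_0$.} The support of $\phi_0$ consists of one interval or two disjoint intervals. On each, let $\pi^\circ$ be the Taylor polynomial of $\check\pi$ at the center, of degree $\lceil\alpha\rceil-1\le3$. For every polynomial $u$ of degree less than $k$,
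\begin{equation}\label{annih}
\int\phi_0(x)x\,dx=1,\qquad\int\phi_0\,u(\pi^\circ)=0 .
\end{equation}
Indeed, the second integral equals $u'(\hat p)\check\pi'(x_0)$ if $H\le2h$, and $(u(\hat p)-u(\hat p))/H$ otherwise.

On the support, Lemma \ref{geom} bounds $|\check\pi'|$ by $Ch^{a-1}$ in the first case and by $CH^{a-1}$ in the second. Since $wH^{a-1}=h^a$ and $w\le h$, both cases give
\begin{equation}\label{supp}
|\check\pi-\hat p|\le Ch^a,\qquad|\check\pi-\pi^\circ|\le Ch^\alpha\qquad\text{on the support of }\phi_0 .
\end{equation}
Finally, for all $j=0,\dots,k$,
\begin{equation}\label{norms}
\|\phi_j\|_1\le Ch^{-1},\qquad\|\phi_j\|_2^2\le Ch^{-3}.
\end{equation}
For $j=0$ and $H>2h$ this uses $(H^2w)^{-1}=H^{a-3}h^{-a}\le h^{-3}$. For $j\ge1$ it uses $\rho\ge h^3$.

\medskip
\emph{Step 2: stability of the system.} Write $u(p)=U((p-\hat p)/(\lambda\rho))$ and $\|U\|=\max_{1\le j\le k}|U(\sigma j)|$. This is a norm on polynomials of degree less than $k$. For a number $b$, put $F_j=\int\phi_j[bx+u(\hat\pi)]$. In this step $C$ does not depend on $\lambda\ge1$.

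For $j\ge1$ we have $|\hat\pi-\hat p-\sigma j\lambda\rho|\le C\rho$ on the support of $\phi_j$, so
\[
|F_j-U(\sigma j)|\le|b|+C\|U\|/\lambda .
\]
On the support of $\phi_0$, (\ref{supp}) shows that $\hat\pi$ and $\pi^\circ$ are within $Ch^a\le C\rho$ of $\hat p$ and within $Ch^\alpha=Ch\rho$ of each other. By (\ref{annih}) and (\ref{norms}),
\[
|F_0-b|=\Big|\int\phi_0[u(\hat\pi)-u(\pi^\circ)]\Big|\le C\|U\|/\lambda .
\]
Fix $\lambda\ge4C$. The last two displays give
\begin{equation}\label{stab}
\|U\|\le2\Big(|b|+\max_{j\ge1}|F_j|\Big),\qquad|b|\le3\max_{j\ge0}|F_j| .
\end{equation}
In particular, the square system (\ref{est2}) has a unique solution $(\hat\beta,\hat u)$.

\medskip
\emph{Step 3: the residuals at the truth.} Let $T$ be the Taylor polynomial of $g$ at $\hat p$, of degree $k-1$. For $b=\hat\beta-\beta$ and $u=\hat u-T$, equation (\ref{est2}) gives
\[
F_j=\int\phi_j(\hat m-m)+\int\phi_j[g(\pi)-T(\pi)]-\int\phi_j[T(\hat\pi)-T(\pi)] .
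\]
Condition on the third part of the sample, which fixes $\phi_j$ and $T$. By Lemma \ref{nn} and (\ref{norms}), the first integral has expected absolute value at most $C(nh^3)^{-1/2}=Cr$. The second is $O(h^{as-1})$ for $j=0$ and $O(\rho^s)$ for $j\ge1$, hence $O(r)$. The third equals $\int\phi_jT'(\pi)(\hat\pi-\pi)+O(\zeta^2/h)$. By Lemma \ref{first}(iii), its expected absolute value is at most
\[
C\big(\ell^\alpha/h+(nh^3)^{-1/2}+\zeta^2/h\big)\le Cr .
\]
Now (\ref{stab}) gives $E|\hat\beta-\beta|\le Cr$.

\medskip
\emph{Step 4: the level and the derivative.} Rebuild $\phi_1,\dots,\phi_k$ and $T$ with $v$ in place of $\hat p$. Solve equations $j=1,\dots,k$ of (\ref{est2}) for $\hat u$, holding $b=\hat\beta$. The first inequality in (\ref{stab}) and the bounds of Step 3 for $j\ge1$ apply unchanged. They give $E\|U\|\le Cr$ for the polynomial $U$ corresponding to $\hat u-T$. Hence
\[
E|\hat u(v)-g(v)|\le Cr,\qquad E|\hat u'(v)-g'(v)|\le Cr/\rho=Cr^{1-1/s}.
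\]
This completes the proof of Theorem \ref{t2}. \qed

\section{Auxiliary lemmas}\label{D}

\begin{lemma}\label{geom}
Let $\|\pi\|_{\Lambda^\alpha}\le L$, $\pi'(x_0)=0$ and $|x_0|\le1-\epsilon$ with $\epsilon>0$. There are points $x_1\le x_0\le x_2$ within $\epsilon$ of $x_0$ such that $\pi(x_1)=\pi(x_2)$ and, with $H=x_2-x_1$,
\[
|\pi'(x)|\le C(H+|x-x_0|)^{a-1}\quad\text{for all }x.
\]
The constant depends only on $L$, $\alpha$ and $\epsilon$.
\end{lemma}

\begin{proof}
If $a\le2$, take $x_1=x_2=x_0$. Otherwise put $\kappa=\pi''(x_0)$, so that $|\pi'(x)-\kappa(x-x_0)|\le C_1|x-x_0|^{a-1}$. If $\kappa=0$, the same choice works. If not, let $H_0=\min\{\epsilon,(|\kappa|/(2C_1))^{1/(a-2)}\}$. Then $|\kappa|\le CH_0^{a-2}$, so the stated bound holds for every $H\ge H_0$. For $0<|x-x_0|\le H_0$, the derivative $\pi'(x)$ has the sign of $\kappa(x-x_0)$. The two numbers $\pi(x_0\pm H_0)-\pi(x_0)$ therefore have the same sign. By continuity, the one smaller in absolute value is also attained on the opposite side of $x_0$, within distance $H_0$. This gives a pair with $H\ge H_0$.
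\end{proof}

In the next lemma, $X$ is uniform on $[-1,1]$. A triple $(\pi,b,G)$ has $G$ absolutely continuous on $[0,1]$, and $m(x)=bx+G(\pi(x))$. A structure \emph{realizes} it if its propensity score is $\pi$, and $\beta_1=b$, $g_1=G$, $\beta_0=0$, $g_0=0$.

\begin{lemma}\label{real}
(a) If $|G'|\le1$, the triple is realized by a structure in which $(Y_0,Y_1-bX,V)$ is independent of $X$, and $Y-Dm(X)$ is standard logistic and independent of $(X,D)$.

(b) Two triples $(\pi_\pm,b_\pm,G_\pm)$ with $|b_\pm|+\|G_\pm\|_\infty+\|G_\pm'\|_q\le C$ and $c\le\pi_\pm\le1-c$ are realized by structures with $E[|Y|^q\mid X]\le C'$ in which $Y-Dm_\pm(X)$ has the same conditional law given $(X,D)$. The constant $C'$ depends only on $c$, $C$ and $q$.

In either case, if $c\le\pi_\pm\le1-c$, the Kullback--Leibler divergence between the observed laws of two such structures is at most a constant times $\int[(\pi_+-\pi_-)^2+(m_+-m_-)^2]$.
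\end{lemma}

\begin{proof}
(a) The logistic density $\varphi$ satisfies $|\varphi'|\le\varphi$. Let $Y_0$ be an independent logistic variable. Let $Y_1=bX+U$, where the density of $U$ given $X$ and $V=v$ is
\[
\frac{\partial}{\partial v}\big[v\varphi(u-G(v))\big]=\varphi(u-G(v))-vG'(v)\varphi'(u-G(v)).
\]
This function is nonnegative, integrates to one, and has mean $(vG(v))'$. Its average over $v\in(0,p)$ is $\varphi(u-G(p))$, as required.

(b) Put $\mu_\pm(v)=(vG_\pm(v))'$. With $W$ and $Z$ as in Example \ref{ex}, define
\[
\epsilon_\pm=\mu_\pm(\pi_\pm(X)W)-G_\pm(\pi_\pm(X)).
\]
These variables have mean zero given $(X,V)$ and bounded conditional moments of order $q$. In the structure with sign $\pm$, set
\[
Y_0=Z,\qquad Y_1=b_\pm X+\mu_\pm(V)+\epsilon_\mp+Z .
\]
This realizes the triple and satisfies the moment bound. Given $X$ and $D=1$, the variable $\mu_\pm(V)-G_\pm(\pi_\pm(X))$ has the conditional law of $\epsilon_\pm$. In both structures, $Y-m_\pm(X)$ is then the sum of $Z$ and conditionally independent copies of $\epsilon_+$ and $\epsilon_-$.

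The last assertion follows from the chain rule for divergence. A shift by $t$ of a logistic law has divergence at most $Ct^2$. By convexity, the same is true of any law convolved with the standard normal.
\end{proof}

\begin{lemma}\label{flat}
For each $0<\rho\le1$ there is a smooth increasing $\pi_*:[-1,1]\to[c,1-c]$ whose range contains $[v_1,v_2]$, with $\pi_*(1/2)=v$, and with the following properties.

(i) Its derivatives up to order $\lceil\alpha\rceil$ are bounded by $C$.

(ii) On $[3/8,5/8]$, we have $\pi_*'\asymp\rho$ and $|\pi_*^{(j)}|\le C_j\rho$ for $j\ge1$.

(iii) Its inverse $Q$ satisfies $|Q^{(j)}|\le C_j\rho^{-j}$ everywhere, and $|Q^{(j)}|\le C_j$ on $\pi_*([-1/8,1/8])$.

The constants do not depend on $\rho$.
\end{lemma}

\begin{proof}
Put $\nu=\lceil\alpha\rceil$ and $\varepsilon=\rho^{1/(2\nu)}$. Define functions of $t\in[-1,1]$ by
\[
z=(t-\tfrac12)^2-\tfrac1{16},\qquad R=\sqrt{z^2+\varepsilon^2},\qquad y=z+R,\qquad\Psi(t)=\int_{1/2}^ty^\nu .
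\]
Since $y(R-z)=\varepsilon^2$, we have $\varepsilon^2/(2R)\le y\le2R\le C$. From $(\log y)'=z'/R$, the $j$th derivative of $\log y$ is $O(R^{-j})$ for $j\ge1$. Hence the $j$th derivative of $y^{\pm\nu}$ is $O(y^{\pm\nu}R^{-j})$. This gives (i) for $\Psi$. On $[3/8,5/8]$ we have $z\le-3/64$, so $R\asymp1$ and $y^\nu\asymp\rho$, which gives (ii).

The $j$th derivative of $\Psi^{-1}$ at $\Psi(t)$ is $(y^{-\nu}\partial_t)^{j-1}y^{-\nu}$. It is a sum of products of $j$ derivatives of $y^{-\nu}$ whose orders add up to $j-1$. It is therefore
\[
O(y^{-\nu j}R^{1-j})=O(\rho^{-j}R^{\nu j+1-j})=O(\rho^{-j}).
\]
On $[-1/8,1/8]$ we have $z\ge5/64$, so $y\asymp R\asymp1$ and the derivative is $O(1)$. This gives (iii).

Finally, $y\ge2\max\{z,0\}$ implies $\Psi(-1)\le-c$ and $\Psi(1)\ge c$. Let $\pi_*=F\circ\Psi$, where $F$ is a fixed logistic distribution function with $F(0)=v$, $F(-c)<v_1$ and $F(c)>v_2$. The chain rule carries (i)--(iii) over to $\pi_*$.
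\end{proof}

\begin{lemma}\label{nn}
Let $\theta=\min\{s,1/2\}$ and $\bar q=1/(1-\theta)$. Uniformly over $\mathcal P$ and nonrandom $\phi$,
\[
E\Big|\int\phi(\hat m_d-m_d)\Big|\le C\|\phi\|_{\bar q}\,n^{-\theta}.
\]
\end{lemma}

\begin{proof}
The covariates of the observations with $D=d$ cut $[-1,1]$ into gaps. Let $\Omega(x)$ be the length of the gap containing $x$. If $\Omega(x)>t$, that gap contains $(x-t/2,x)$ or $(x,x+t/2)$. Hence $P(\Omega(x)>t)\le2e^{-cnt}$.

The function $m_d$ is bounded and H\"older with exponent $\theta$. Replacing $m_d(x)$ by its value at the nearest covariate thus costs at most $C\int|\phi|\Omega^\theta$, whose expectation is at most $C\|\phi\|_1n^{-\theta}$. This also covers an empty group, for which we set $\hat m_d=0$.

The remaining error is $\sum_ic_i(Y_i-m_d(X_i))$, where $c_i$ is the integral of $\phi$ over the points nearest to $X_i$. That set consists of two pieces, each inside a gap. H\"older's inequality on each piece gives $\sum_i|c_i|^{\bar q}\le2\int|\phi|^{\bar q}\Omega^{\bar q-1}$. Given the covariates and treatments, the residuals are independent and centered, with bounded moments of order $\bar q\in(1,2]$. For independent centered variables, von Bahr and Esseen (1965) show that $E|\sum Z_i|^{\bar q}\le2\sum E|Z_i|^{\bar q}$. The remaining error therefore has moment of order $\bar q$ at most $C\|\phi\|_{\bar q}^{\bar q}n^{1-\bar q}$. Taking the $\bar q$th root proves the lemma.
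\end{proof}

\begin{lemma}\label{first}
Suppose that Assumption P holds and $n\ell\ge n^\epsilon$ for some fixed $\epsilon>0$. For a cell $J$, put $e_J=\sup_J(|\hat\pi-\pi|+\ell|\hat\pi'-\pi'|)$. There is an event $\mathcal E$ of probability at least $1-C/n$ such that:

(i) on $\mathcal E$, $\max_Je_J\le C\big(\ell^\alpha+(\log n/(n\ell))^{1/2}\big)$;

(ii) $(E[e_J^t1_{\mathcal E}])^{1/t}\le C_t\big(\ell^\alpha+(n\ell)^{-1/2}\big)$ for each $t\ge1$;

(iii) $E\big[|\int\phi(\hat\pi-\pi)|1_{\mathcal E}\big]\le C\big(\|\phi\|_1\ell^\alpha+\|\phi\|_2n^{-1/2}\big)$ for nonrandom $\phi$.
\end{lemma}

\begin{proof}
Use monomials rescaled to each cell. By Bernstein's inequality, with probability at least $1-C/n$ all the cell Gram matrices have eigenvalues between $cn\ell$ and $Cn\ell$. Condition on covariates with this property. Each fitted coefficient is a linear combination of $O(n\ell)$ treatment indicators with weights $O(1/(n\ell))$. The fit reproduces the Taylor polynomial of $\pi$, so the conditional bias contributes $O(\ell^\alpha)$ to $e_J$.

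By Hoeffding's inequality, the centered coefficients are sub-Gaussian with variance proxy $C/(n\ell)$. This gives (ii), and a union bound gives (i) after removing a further event of probability $C/n$. The coefficients of different cells are conditionally independent. The conditional variance of $\int\phi\hat\pi$ is therefore at most $C(n\ell)^{-1}\sum_J(\int_J|\phi|)^2\le C\|\phi\|_2^2/n$, which gives (iii).
\end{proof}

\end{document}
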